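# FALSE COVERAGE PROPORTION GUARANTEES UNDER DISTRIBUTION SHIFT: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted Conformal Prediction (CP) corrects for a mismatch between calibration and test data, and its False Coverage Proportion (FCP) is the fraction of a test batch that it fails to cover. Anonymous (2027) bounded the FCP in finite samples, simultaneously over all miscoverage levels. Their proof combines random thinning with the inequalities of McDiarmid, Hoeffding, and Dvoretzky–Kiefer–Wolfowitz (DKW). We prove the same theorem, with the same constants, from first principles. Clearing the denominator of the conformal p-value leaves an average of unweighted empirical processes, which is controlled by DKW and Markov's inequality. The sharp DKW inequality is in turn proved by a volume comparison and one-variable calculus. The argument also gives a smaller calibration slack and needs no continuity assumption.

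## 1 INTRODUCTION

Conformal Prediction (Vovk et al., 2005) turns the errors of a model on a calibration sample into prediction sets. When the test population differs from the calibration population, the calibration points can be reweighted (Tibshirani et al., 2019). A user who predicts on a whole batch then wants to bound the proportion of errors in that batch. Gazin et al. (2024) did this for exchangeable data, and Gazin (2024) described the weighted case asymptotically.

Anonymous (2027), hereafter *the source paper*, obtained explicit finite-sample bounds for the weighted case. Its bound at one fixed level follows from Hoeffding's inequality. Its main theorem holds at all levels at once and has a considerably longer proof, which also relies on the sharp one-sided DKW inequality (Massart, 1990; Reeve, 2024).

**Contribution.** We prove the uniform theorem without martingales, without thinning, and without quoting any concentration inequality beyond Markov's.

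1. Section 3 reviews what the existing proofs require and credits the ideas we borrow.
2. Section 4 states both guarantees of the source paper, with a sharpening of the uniform one.
3. Section 5 states the three lemmas from which they follow.

The setting is recalled in Section 2. Appendix A contains complete proofs, and Appendix B explains the role of the two probabilistic lemmas.

## 2 PRELIMINARIES

**Weighted Conformal Prediction.** Condition on the training data, so that the score $s$ and the weight $w\ge0$ are fixed measurable functions, and fix a test weight $w_\infty>0$. The calibration points have scores $S_k=s(X_k,Y_k)$ and weights $W_k=w(X_k)$, for $k\in[n]$. The test points have scores $T_1,\dots,T_m$. The weighted p-value of a score $t$ is

$$p(t):=\frac{w_\infty+\sum_{k}W_k\mathbf 1\{S_k\ge t\}}{w_\infty+\sum_kW_k},$$

and the prediction set at level $\alpha$ is $\{y:p(s(x,y))>\alpha\}$.

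**False Coverage Proportion.** The fraction of test responses outside their prediction sets is

$$\mathrm{FCP}(\alpha):=\frac1m\sum_{j=1}^m\mathbf 1\{p(T_j)\le\alpha\}.$$

**Assumption 2.1.** *The calibration pairs form an i.i.d. sample from $P_{\rm cal}$, and the test pairs form an i.i.d. sample from $P_{\rm test}$.*

**Assumption 2.2.** *For some $\varepsilon_w\in(0,\infty)$, we have $0\le w\le\varepsilon_w$.*

**Discussion of the assumptions.** The source paper also assumes that the score distributions are continuous and that the two samples are independent of each other. We use neither condition.

## 3 EXISTING PROOFS OF FCP BOUNDS UNDER DISTRIBUTION SHIFT

**The proof in the source paper.** That proof treats the weighted empirical distribution function as a ratio. For the numerator, it thins the sample at random, bounds an expected supremum by conditional Jensen and DKW, and recovers a tail bound by McDiarmid's inequality. The denominator needs Hoeffding's inequality. DKW is then used again, conditionally on the calibration data. We keep its device of sending discarded scores to infinity, but apply it deterministically.

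**Other weighted bounds.** The uniform bounds of Pournaderi & Xiang (2026) and Pournaderi (2026b) use bracketing together with McDiarmid's or Bousquet's inequality, and contain unspecified constants. Clearing the denominator is known at a fixed level (Pournaderi, 2026a; Anonymous, 2027), and Pournaderi (2026b) uses a related identity for the whole process. Our fixed-level proof is that known argument, included for completeness.

The closest result to our Lemma 5.3 is the DKW inequality for monotone losses of Nguyen et al. (2024). Its radius $\sqrt{\log(e/\delta)/(2n)}$ is better than ours except when $\delta$ is close to $1$, so we claim no new inequality there. Quoting it would import the main difficulty and would not give the required radius for every $\delta$. Passing from $\mathbb E(\,\cdot-x)_+$ to a tail bound is a classical device, associated with Kemperman (Shorack & Wellner, 1986, Chapter 25; see also Bentkus, 2004).

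**The DKW inequality.** Massart (1990) proved the sharp one-sided bound under a restriction on the deviation. The uniform theorem needs the unrestricted form. Reeve (2024) proved it, together with a local refinement, using a reverse martingale, Doob's inequality, and a topological argument for the existence of a saddle point.

Our proof of Lemma 5.2 simplifies his. The volume ratio below is the value of his martingale, and the use of a saddle point is his idea. We replace the maximal inequality by the classical decomposition over crossing indices (Smirnov, 1944; Birnbaum & Tingey, 1951), and we find the saddle point as a zero of one explicit function.

**Table 1:** Ingredients of the two proofs of the uniform bound.

| Step | Source paper | This paper |
|---|---|---|
| Reduction to unweighted data | Random thinning | $W=\int_0^\infty\mathbf 1\{W>u\}\,du$ |
| Calibration tail | Expected supremum, then McDiarmid | Markov |
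| Random denominator | Hoeffding | Cleared |
| Test sample | Conditional DKW | DKW |
| Sharp DKW | Quoted | Proved |

## 4 MAIN THEORETICAL GUARANTEES

**Notation.** Put $\mu_w:=\mathbb EW_1$, $d_n:=\mu_w+w_\infty/n$, and $A_w(t):=\mathbb E[W_1\mathbf 1\{S_1\le t\}]$. The population p-value and its distribution function under $P_{\rm test}$ are

$$v(t):=1-A_w(t)/d_n,\qquad G_{w,n}(\beta):=\mathbb P\big(v(T_1)\le\beta\big),\quad\beta\in\mathbb R.$$

In the notation of the source paper, $v=1-F_{w,n}$, and $G_{w,n}$ is the same function. All confidence parameters lie in $(0,1)$. We write

$$\varepsilon_{\rm test}:=\sqrt{\frac{\log(1/\delta_{\rm test})}{2m}},\qquad \rho(\delta):=\frac{\varepsilon_w}{\sqrt{2n}}\Big(\sqrt{\pi/4}+\sqrt{\log(1/\delta)}\Big).$$

**Main Results.** The two theorems are numbered as in the source paper.

**Theorem 4.1** (Fixed level)**.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\Delta_{\rm fix}:=\varepsilon_wd_n^{-1}\sqrt{\log(1/\delta_{\rm cal})/(2n)}$. For each $\alpha\in(0,1)$, with probability at least $1-\delta_{\rm cal}-\delta_{\rm test}$,*

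$$\mathrm{FCP}(\alpha)\le G_{w,n}(\alpha+\Delta_{\rm fix})+\varepsilon_{\rm test}.$$

See Appendix A.1 for the proof. The main theorem is the simultaneous version.

**Theorem 4.2** (All levels)**.** *Suppose Assumptions 2.1 and 2.2 hold. Let $r_+:=\rho(\delta_+)$, $r_-:=\varepsilon_w\sqrt{\log(1/\delta_-)/(2n)}$, and*

$$\Delta_{\rm unif}:=\frac{d_nr_++\mu_wr_-}{d_n(d_n-r_-)}\ \text{ if } r_-<d_n,\qquad \Delta_{\rm unif}:=1\ \text{ otherwise}.$$

*With probability at least $1-\delta_+-\delta_--\delta_{\rm test}$,*

$$\mathrm{FCP}(\alpha)\le G_{w,n}(\alpha+\Delta_{\rm unif})+\varepsilon_{\rm test}\qquad\text{for all }\alpha\in(0,1).$$

*On the same event, the bound also holds with $\Delta_{\rm unif}$ replaced by*

$$\Delta^\star(\alpha):=\frac{\alpha\rho(\delta_+)+(1-\alpha)\rho(\delta_-)}{d_n}.$$

See Appendix A.2 for the proof.

**Remark 4.3.** The last assertion is not in the source paper. For the allocation $\delta_+=\delta_-$ used there, it gives $\Delta^\star=r_+/d_n$, so $r_-$ disappears. With $\delta_\pm=0.025$ and $n$ large, this is about $40\%$ smaller than $\Delta_{\rm unif}$.

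## 5 REDUCTION TO THE UNWEIGHTED CASE

A p-value is too small when there is too much calibration weight below the score or too little above it. These two errors are

$$R_+(t):=\frac1n\sum_kW_k\mathbf 1\{S_k\le t\}-A_w(t),\qquad R_-(t):=\mu_w-A_w(t)-\frac1n\sum_kW_k\mathbf 1\{S_k>t\}.$$

**Lemma 5.1** (Clearing the denominator)**.** *If $p(t)\le\alpha$, then*

$$d_n\big(v(t)-\alpha\big)\le\alpha R_+(t)+(1-\alpha)R_-(t).$$

The next lemma is the only source of concentration in Theorem 4.2.

**Lemma 5.2** (One-sided DKW; Massart, 1990; Reeve, 2024)**.** *Let $Q_1,\dots,Q_N$ be i.i.d. in $[-\infty,\infty]$. Put $H(t):=\mathbb P(Q_1\le t)$ and $\widehat H(t):=N^{-1}\sum_k\mathbf 1\{Q_k\le t\}$. For every $x\ge0$,*

$$\mathbb P\Big(\sup_{t\in\mathbb R}\big(\widehat H(t)-H(t)\big)>x\Big)\le e^{-2Nx^2}.$$

Averaging it over the level sets of $w$ handles the weights.

**Lemma 5.3** (Weighted deviations)**.** *Under Assumptions 2.1 and 2.2, for either sign and every $\delta\in(0,1)$,*

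$$\mathbb P\Big(\sup_{t\in\mathbb R}R_\pm(t)>\rho(\delta)\Big)\le\delta.$$

The three lemmas are proved in Appendices A.3–A.5.

## 6 CONCLUSION

The uniform FCP guarantee for Weighted CP follows from the unweighted DKW inequality by averaging, and DKW itself has a short elementary proof. This route recovers the constants of the source paper, allows ties, and removes the separate cost of the random normalization.

## A THEORETICAL PROOFS

Every supremum over $t$ below is of a right-continuous function. It can therefore be taken over the rationals and is measurable.

Both theorems treat the test sample in the same way. The variables $v(T_j)$ are i.i.d. with distribution function $G_{w,n}$. By Lemma 5.2, with probability at least $1-\delta_{\rm test}$,

$$\frac1m\sum_{j=1}^m\mathbf 1\{v(T_j)\le\beta\}\le G_{w,n}(\beta)+\varepsilon_{\rm test}\qquad\text{for all }\beta\in\mathbb R.\tag{1}$$

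The FCP bound with slack $\Delta$ follows from (1) whenever

$$p(t)\le\alpha\ \Longrightarrow\ v(t)\le\alpha+\Delta\qquad\text{for all }t\in\mathbb R.\tag{2}$$

By a union bound, it remains to prove (2) with the stated calibration probability.

### A.1 Proof of the Fixed-Level Bound - Theorem 4.1

*Proof.* Hoeffding's (1963) inequality states that an average of $n$ independent variables, each in an interval of length $b$, exceeds its mean by $r>0$ with probability at most $e^{-2nr^2/b^2}$. It is used only in this proof.

Let $I:=\{t:v(t)>\alpha+\Delta_{\rm fix}\}$. The right side of Lemma 5.1 is the centered average of the variables $W_k(\alpha-\mathbf 1\{S_k>t\})$, which lie in $[-(1-\alpha)\varepsilon_w,\alpha\varepsilon_w]$. Hence, for each $t\in I$,

$$\mathbb P\big(p(t)\le\alpha\big)\le\exp\big(-2nd_n^2\Delta_{\rm fix}^2/\varepsilon_w^2\big)=\delta_{\rm cal}.$$

These events increase with $t$, so their union over $I$ also has probability at most $\delta_{\rm cal}$. Outside that union, (2) holds with $\Delta=\Delta_{\rm fix}$. □

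### A.2 Proof of the Uniform Bound - Theorem 4.2

*Proof.* By Lemma 5.3, with probability at least $1-\delta_+-\delta_-$, we have $R_+\le\rho(\delta_+)$ and $R_-\le\rho(\delta_-)$ on all of $\mathbb R$. On this event, take any $\alpha\in(0,1)$ and $t$ with $p(t)\le\alpha$, and put $y:=v(t)-\alpha$. Lemma 5.1 gives $y\le\Delta^\star(\alpha)$, which is (2) for the new slack.

For the original slack, note that $\rho(\delta_-)\le r_++r_-$ and $1-\alpha=y+A_w(t)/d_n\le y+\mu_w/d_n$. Thus

$$d_ny\le r_++(1-\alpha)r_-\le r_++(y+\mu_w/d_n)\,r_-.$$

If $r_-<d_n$, solving for $y$ gives $y\le\Delta_{\rm unif}$. Otherwise $y\le1=\Delta_{\rm unif}$. □

### A.3 Proof of the Deterministic Inequality - Lemma 5.1

*Proof.* Since $\mathbf 1\{S_k>t\}\le\mathbf 1\{S_k\ge t\}$, the inequality $p(t)\le\alpha$ implies

$$(1-\alpha)\Big(w_\infty+\sum_kW_k\mathbf 1\{S_k>t\}\Big)\le\alpha\sum_kW_k\mathbf 1\{S_k\le t\}.$$

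Dividing by $n$ gives $(1-\alpha)\big(d_n-A_w(t)-R_-(t)\big)\le\alpha\big(A_w(t)+R_+(t)\big)$, which rearranges to the claim. □

### A.4 Proof of the One-Sided DKW Inequality - Lemma 5.2

*Proof.* We may assume $0<x<1$. By the quantile transform, we may also assume $\{Q_k\le t\}=\{U_k\le H(t)\}$, with $U=(U_1,\dots,U_N)$ uniform on $[0,1]^N$. Put $t_k:=k/N-x$. If $\widehat H(t)-H(t)>x$, then for $k=N\widehat H(t)$ the $k$th smallest coordinate satisfies $U_{(k)}\le H(t)<t_k$.

For each $k\le N$ with $t_k>0$, let $E_k$ be the set of $u\in\mathbb R^N$ for which $k$ is the largest index with $u_{(k)}\le t_k$. These sets are disjoint, and it suffices to show that $\sum_k\mathbb P(U\in E_k)\le e^{-2Nx^2}$.

*Step 1: enlarge the cube.* A vector lies in $E_k$ exactly when $k$ of its coordinates are at most $t_k$ and the others, in increasing order, exceed $t_{k+1},\dots,t_N$ respectively. Enlarge $[0,1]^N$ to $[-\lambda,1]^N$, where $\lambda>0$. Each of the $k$ small coordinates now ranges over $[-\lambda,t_k]$ instead of $[0,t_k]$, and the others are unaffected. So the volume of $E_k$ inside the cube is multiplied by $(1+\lambda/t_k)^k$. By disjointness,

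$$\sum_k\mathbb P(U\in E_k)\,(1+\lambda/t_k)^k\le(1+\lambda)^N.$$

Since $k=N(t_k+x)$, this reads

$$\sum_k\mathbb P(U\in E_k)\,e^{Nh(t_k)}\le1,\qquad h(t):=(t+x)\log(1+\lambda/t)-\log(1+\lambda).$$

It remains to find $\lambda$ such that $h\ge2x^2$ on $(0,\infty)$.

*Step 2: choose $\lambda$.* Differentiation gives

$$h'(t)=\log\Big(1+\frac\lambda t\Big)-\frac{\lambda(t+x)}{t(t+\lambda)},\qquad h''(t)=\frac{\lambda\,\big(x\lambda+(2x-\lambda)t\big)}{t^2(t+\lambda)^2}.$$

Thus $h'$ first increases and then, possibly, strictly decreases. It tends to $0$ at infinity, so it is positive on the decreasing part. Hence any zero of $h'$ is a global minimizer of $h$.

For $\tau\in(0,1-x)$, put $q:=\tau+x$ and $\lambda:=x/(1-q)$. Then $1+\lambda=(1-\tau)/(1-q)$ and $\tau+\lambda=q(1+\lambda)$, so

$$h'(\tau)=\log\frac{q(1-\tau)}{\tau(1-q)}-\frac{x}{\tau(1-\tau)}.$$

The right side is continuous in $\tau$. It tends to $-\infty$ as $\tau\downarrow0$ and to $+\infty$ as $\tau\uparrow1-x$. Choose $\tau$ at which it vanishes. For the corresponding $\lambda$, using $z(1-z)\le1/4$,

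$$\min h=h(\tau)=q\log\frac q\tau+(1-q)\log\frac{1-q}{1-\tau}=\int_\tau^q\frac{q-z}{z(1-z)}\,dz\ge2x^2.\qquad\square$$

### A.5 Proof of the Weighted Deviation Bound - Lemma 5.3

*Proof.* Fix the sign $\pm$. For $u\in(0,1)$, move to $\pm\infty$ every score $S_k$ with $W_k\le u\varepsilon_w$. The modified scores are i.i.d. Let $\widehat H_u$ and $H_u$ be their empirical and true distribution functions. Since $W_k=\varepsilon_w\int_0^1\mathbf 1\{W_k>u\varepsilon_w\}\,du$,

$$R_\pm(t)=\varepsilon_w\int_0^1\big(\widehat H_u(t)-H_u(t)\big)\,du.$$

Hence $D:=\sup_tR_\pm(t)/\varepsilon_w$ is at most $\int_0^1D_u\,du$, where $D_u:=\sup_t\big(\widehat H_u(t)-H_u(t)\big)$.

Put $x:=\sqrt{\log(1/\delta)/(2n)}$ and $\kappa:=\int_0^\infty e^{-2nz^2}dz=\sqrt{\pi/(8n)}$, so that $\rho(\delta)=\varepsilon_w(x+\kappa)$. Markov's inequality, convexity of the positive part, and Lemma 5.2 give

$$\kappa\,\mathbb P(D>x+\kappa)\le\mathbb E(D-x)_+\le\int_0^1\mathbb E(D_u-x)_+\,du\le\int_0^\infty e^{-2n(x+z)^2}dz\le\kappa\,e^{-2nx^2}=\kappa\delta.\qquad\square$$

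## B FURTHER DISCUSSION

**Theorem 4.2 contains the sharp DKW inequality.** Take $w\equiv1$, $w_\infty=1$, and independent uniform scores. Then $G_{w,n}(\beta)\le\beta$ for $\beta\ge0$. As $n\to\infty$, we have $\Delta_{\rm unif}\to0$ and $p(T_j)\to1-T_j$ almost surely.

Suppose the empirical distribution function of the $1-T_j$ exceeds the identity by more than $\varepsilon_{\rm test}$ at some point of $(0,1)$. Then the FCP bound fails at a slightly larger level for all large $n$. By Fatou's lemma, this event has probability at most $\delta_++\delta_-+\delta_{\rm test}$. Letting $\delta_\pm\downarrow0$ recovers Lemma 5.2 for uniform variables, and hence in general. Any self-contained proof of Theorem 4.2 therefore proves that lemma too.

**The weighted process does not satisfy DKW itself.** The term $\sqrt{\pi/4}$ cannot simply be deleted from Lemma 5.3. Take $n=1$, $\varepsilon_w=1$, and $S_1=W_1$ with density $1/z$ on $[1/e,1]$. Then $A_w(t)=t-1/e$ on this interval, so $R_+(S_1)=1/e$ almost surely. For $0<x<1/e$, the probability that $\sup_tR_+(t)>x$ is therefore $1$, which exceeds $e^{-2x^2}$.
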